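# HOW OFTEN CAN A PREDICTION SYSTEM BE CONFIDENT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor of a binary Markov chain may take as its confidence the distance, in the undirected de Bruijn graph of dimension $k$, from its state to the nearest state with the opposite prediction. We determine how often this confidence can be large. If a prediction has probability $p$, then the largest probability of making it with confidence above $\theta k$ is of order $p^m$. The integer $m$ does not depend on the chain and jumps at $\theta=\frac12,\frac34,\frac56,\frac9{10},\frac{13}{14},\dots$ For fixed $p$ and confidence $k-\ell+1$, with $\ell=o(k)$ above a constant, the largest probability is $\exp(-m(\ln m+\ln\ln m+O(\ln\ln\ln m)))$, where $m=2\log_2(k/\ell)+O(1)$. This gives the concentration function of the graph near its diameter, and the rate at which the largest system complexity decays.

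**Keywords:** Markov chain prediction, width, abstention, de Bruijn graph, concentration of measure

## 1. Overview

If a system predicts only when it is confident, how often can it predict? Ratsaby [7] studies systems whose state is the last $k$ bits of a Markov chain and whose confidence is the width [1] of a classifier on the undirected de Bruijn graph. The probability $P_a$ that the confidence reaches a threshold $a$ enters that analysis twice. It bounds the complexity of the system, and its empirical version divides the deviation terms in the stability and performance bounds. It is observed in [7] that $P_a$ decreases with $a$, but the values that it can take are not examined.

We find how large $P_a$ can be when $a$ is comparable to the diameter $k$. This is an isoperimetric problem, and the answer is unlike the Gaussian decay of the Hamming cube. For every fixed $\theta<1$, a nearly balanced classifier can have confidence $\theta k$ during a constant fraction of the time. For a rare class the answer is a power law whose exponent is always an integer. Near the diameter the decay is slightly faster than any power of $1-\theta$.

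Section 2 explains the mechanism and the relation to earlier work, and Section 3 fixes the notation. Section 4 states the general bounds and the power law. Section 5 treats thresholds near the diameter. Section 6 applies the results to abstention and complexity, and Section 7 concludes. The theorems are proved in the appendix.

## 2. Introduction

Fix a short, rare word, called a marker, and predict $1$ when the state contains it. Let this happen with probability $p$. A step in the graph deletes a bit at one end of the state and adds a bit at the other. So the confidence is roughly the number of steps needed to push every marker out.

One marker at the center survives $k/2$ steps. Two markers at $k/4$ and $3k/4$ survive $3k/4$ steps, whether they leave through the same end or through opposite ends. The next table continues the pattern, in units of $k$.

| Markers | Positions | Steps survived | Order of probability |
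|---|---|---|---|
| 1 | $\frac12$ | $\frac12$ | $p$ |
| 2 | $\frac14,\frac34$ | $\frac34$ | $p^2$ |
| 3 | $\frac16,\frac36,\frac56$ | $\frac56$ | $p^3$ |
| 4 | $\frac1{10},\frac3{10},\frac7{10},\frac9{10}$ | $\frac9{10}$ | $p^4$ |

We show that no classifier has a better exponent.

When the number $m$ of markers is large, it is better to use a different marker at each dyadic distance from the ends. The budget $p$ is then shared among order $m$ scales, and each marker has to be placed with relative accuracy $1/\ln m$. This costs a factor of order $1/(m\ln m)$ per marker. Our main theorem shows that every classifier pays both the factor $m$ and the factor $\ln m$.

The closest earlier result is due to Zakharov [8]. If no suffix of a word in $A$ is a prefix of a word in $B$, where all words have length $k$, then the product of the densities of $A$ and $B$ is at most $1/(ek)$. This is asymptotically sharp. The hypothesis says that the *directed* distance from $A$ to $B$ is $k$. For fair coin tosses, $a=k$ and fixed $p$, it bounds our probability by $O(1/k)$. We show that the true value, for $p$ close enough to $1$, is
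$$k^{-(2+o(1))\log_2\ln k}.$$
Codes that forbid only some overlap lengths are studied in [2]. We know of no earlier sharp estimate for two sets at undirected distance $\theta k$.

Several tools come from elsewhere. The distance formula is due to Liu [6]. Long runs serve as markers in the non-overlapping codes of Gilbert and Levenshtein (see [2]). A renewal inequality is also the basis of [8]. Adding relative entropies over overlapping blocks is the idea behind Shearer's inequality [3].

## 3. Setup

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the environment, unless we say otherwise. We write $(y,x]=\{y+1,\dots,x\}$, and $s(y,x]$ for the corresponding block of a sequence $s$.

### 3.1. Environment

As in [7], the environment $X=\{X_t:t\in\mathbb Z\}$ is a stationary Markov chain of order $k^*$ on $\{-1,1\}$. Its transition probabilities lie in $[q_0,1-q_0]$ for some $q_0>0$. It stays fixed while $k$ varies. We write $P(W)$ for the probability that a word $W$ occupies a given place.

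There is a constant $K\ge1$ with the following property. If $E$ depends on the $X_t$ with $t\le0$, and $E'$ on those with $t>g\ge0$, then
$$K^{-1}P(E)P(E')\le P(E\cap E')\le\psi_gP(E)P(E'),\qquad \psi_g:=\min\{K,1+Ce^{-cg}\}.\tag{3.1}$$
Indeed, changing the past alters only $k^*$ transition probabilities, and the law of the last $k^*$ bits converges geometrically to a positive stationary law. The reversed process satisfies (3.1) too.

Let $\kappa$ be the probability of a $1$ after $k^*$ ones. A run $1^b$ of $b$ ones has probability between $c\kappa^b$ and $C\kappa^b$.

### 3.2. Metric

Two distinct states of $\mathbb S_k=\{-1,1\}^k$ are adjacent if the last $k-1$ bits of one are the first $k-1$ bits of the other. The graph distance $\mathsf d$ has diameter $k$.

**Lemma 1.** *(Distance, [6]) Let $1\le\ell\le k$. Then $\mathsf d(s,s')\le k-\ell$ if and only if $s=UWV$ and $s'=U'WV'$ for some words with*
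$$|W|\ge\ell+\min\{|U|+|V'|,\ |V|+|U'|\}.$$

A short proof is included in Section A.1.

### 3.3. System

A classifier is a non-constant function $h:\mathbb S_k\to\{-1,1\}$. Its width $w_h(s)$ is the distance from $s$ to the opposite class, and $f_h:=h\,w_h$. Widths are integers, so we take thresholds $a\in\{1,\dots,k\}$.

In state $S=X(t-k,t]$ the system predicts $h(S)$ for $X_{t+1}$ if $w_h(S)\ge a$, and otherwise it abstains. Its *coverage* is $P_a:=P(w_h(S)\ge a)$.

**Definition 2.** (*Confidence profile*) For $0<p<1$ let
$$\Phi(k,a,p):=\max\{P(f_h(S)\ge a):\ P(h(S)=1)\le p\},$$
with value $0$ if there is no such classifier.

### 3.4. Exponent

Let $T_j:=2^{\lfloor j/2\rfloor}+2^{\lceil j/2\rceil}-2$, so that $T_1,T_2,\ldots=1,2,4,6,10,14,22,\dots$ Throughout the paper,
$$\ell:=k-a+1,\qquad m:=\max\{j:T_j\ell\le k\},\qquad\lambda:=\ln\frac1{1-p}.$$
We have $m\ge1$ and $m=2\log_2(k/\ell)+O(1)$.

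## 4. Confidence

The first bound holds for all values of the parameters.

**Theorem 3.** *(Upper bound) For all $k$, $a$ and $p$,*
$$\Phi(k,a,p)\le\left(\frac{C\lambda}{m}\right)^m.$$

The proof is in Section A.2. Classifiers that look only for long runs of ones come close to this bound.

**Theorem 4.** *(Lower bound) If $0<\eta\le1$ and $Ce^{-c(\eta\ell+\sqrt\ell)}\le\lambda\le m$, then*
$$\Phi(k,a,p)\ge\left(\frac{c\eta\lambda}{m}\right)^{(1+\eta)m+C}.$$

Some lower bound on $\lambda$ is necessary. A ball of radius $a-1$ contains all states with a certain suffix of length $\ell$, so $\Phi=0$ when $p<q_0^\ell$.

Letting $\eta\to0$ slowly, the two theorems give
$$\ln(1/\Phi)=(1+o(1))\,m\ln(m/\lambda)$$
whenever $\ell$, $m$ and $m/\lambda$ tend to infinity and $\lambda\ge e^{-o(\ell)}$. For a fixed ratio $a/k$ we obtain $\Phi$ up to a constant factor.

**Theorem 5.** *(Integer exponents) Fix $0<\theta<1$ and let $a=\lceil\theta k\rceil+1$. For large $k$ we have $m=\max\{j:\theta\ge1-1/T_j\}$, and*
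$$c\,p^m\le\Phi(k,a,p)\le C\,p^m\qquad\text{for all } e^{-ck}\le p\le\tfrac12.$$
*Here the constants also depend on $\theta$.*

Theorems 4 and 5 are proved in Section A.3.

## 5. Concentration

The function $a\mapsto\Phi(k,a,\frac12)$ is the concentration function [5] of the metric space $(\mathbb S_k,\mathsf d)$ under the law of $S$. For fixed $p$, Section 4 places $\Phi^{1/m}$ between $c/(m\ln m)$ and $C/m$. The main theorem shows that the lower value is correct, up to a power of $\ln\ln m$.

**Theorem 6.** *(Concentration near the diameter) For each $0<p<1$ there is an $\ell_0(p)$ such that, as $k/\ell\to\infty$ with $\ell\ge\ell_0(p)$,*
$$\ln\frac1{\Phi(k,a,p)}=m\big(\ln m+\ln\ln m+O(\ln\ln\ln m)\big).\tag{5.1}$$
*The implied constant depends only on $p$ and the environment. The upper bound on $\Phi$ holds for every $\ell\ge1$, and $\ell_0(p)=1$ when $p$ is close enough to $1$.*

The proof is in Section A.4. Neither main term depends on the environment or on $p$. Taking $\ell=1$ gives the estimate quoted in Section 2.

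## 6. Complexity

Let $P^*(k,a,\beta)$ be the largest coverage of a classifier whose two classes each have probability at least $\beta$.

**Corollary 7.** *(Coverage)*

*(i) Fix $\frac12\le\theta<1$ and let $a=\lceil\theta k\rceil+1$. For large $k$ and $e^{-ck}\le\beta\le c$,*
$$c\beta^{1/m}\le1-P^*(k,a,\beta)\le C\beta^{1/m},$$
*with constants that also depend on $\theta$.*

*(ii) Fix $0<\beta<\frac12$. If $k/\ell\to\infty$ and $\ell\ge\ell_0(\frac12)$, then $\ln(1/P^*)$ has the expansion (5.1).*

*Proof.* (i) Confident states of opposite classes would be at distance at least $2a-1>k$. So the set $A$ of confident states, which we may assume nonempty, lies in one class. The other class is at distance at least $a$ from $A$. The classifier with negative class $A$ therefore shows that $\beta\le\Phi(k,a,1-P_a)$, and Theorem 3 gives the lower bound.

For the upper bound, take $h$ from Theorem 5 with $p=C\beta^{1/m}$. The set $B=\{f_h\ge a\}$ has probability between $\beta$ and $\frac12$. The classifier with positive class $B$ is confident on $\{h=-1\}$, which has probability at least $1-p$.

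(ii) We have $P^*\le2\Phi(k,a,1-\beta)$. Conversely, take a classifier attaining $\Phi(k,a,\frac12)$, and add states to its positive class until that class has probability at least $\beta$. Each state has probability $o(1)$, and the widths of positive states do not decrease. Hence $P^*\ge\Phi(k,a,\frac12)$ for large $k$. $\square$

On an input of length $n$ the system predicts $\nu$ times, and its output $Y^{(\nu)}$ records which predictions are wrong. Its complexity is defined in [7] as $\mathcal C:=\frac1nH(Y^{(\nu)}\mid\nu)$. The bound $\mathcal C\le P_a$ proved there has a converse.

**Proposition 8.** *Every system satisfies*
$$P_a\log_2\frac1{1-q_0}-\frac{\log_2(n+1)}n\le\mathcal C\le P_a.$$

*Proof.* Given the input up to a time at which the system decides to predict, each value of the next output has probability at most $1-q_0$. So $P(Y^{(\nu)}=y)\le(1-q_0)^{|y|}$, and $H(Y^{(\nu)})\ge\mathbb E\nu\cdot\log_2\frac1{1-q_0}$. Now use $\mathbb E\nu=nP_a$ and $H(\nu)\le\log_2(n+1)$. The upper bound is $H(Y^{(\nu)}\mid\nu)\le\mathbb E\nu$. $\square$

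Thus, as $n\to\infty$, the largest complexity of a system whose classes have probability at least $\beta$ is within a constant factor of $P^*$. Near the diameter it decays as in (5.1).

## 7. Conclusions

The frequency of highly confident predictions is governed by one integer $m$, which depends only on $k$ and the threshold. A class of probability $p$ can be predicted confidently with probability of order $p^m$ and no more. Above half the diameter, a minority class of probability $\beta$ forces abstention with probability of order $\beta^{1/m}$. Near the diameter, the best coverage and the largest complexity are about $(m\ln m)^{-m}$.

We have not determined the constant factor in Theorem 5, or whether the term $O(\ln\ln\ln m)$ in (5.1) can be replaced by $O(1)$.

## Appendix

### A.1. Proof of Lemma 1

View a state as a frame of $k$ cells on a tape. A step moves the frame by one cell and writes an arbitrary bit in the cell that enters. In a walk of fewer than $k$ steps from $s$ to $s'$, some cells never leave the frame. They hold a word $W$, with $s=UWV$ and $s'=U'WV'$.

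The offset of the frame starts at $0$, ends at $|U|-|U'|$, and has maximum $|U|$ and minimum $-|V|$. Visiting the maximum first takes at least $(k-|W|)+|U|+|V'|$ steps. Visiting the minimum first takes at least $(k-|W|)+|V|+|U'|$ steps.

Conversely, given any such factorizations, each of these two routes rewrites all final cells outside $W$, and so can lead from $s$ to $s'$. $\square$

### A.2. Proof of Theorem 3

#### A.2.1. Forcing words

Let $R=\{h=1\}$ have probability at most $p$. A word of length at most $k$ is *forcing* if every state that ends in it lies in $R$. The empty word is not forcing. Let $\mathcal F$ be the set of forcing words with no forcing proper suffix. A state ends in at most one of them, so
$$\sum_{W\in\mathcal F}P(W)\le p.\tag{A.1}$$

For $x_0\le k$, let $\mathcal V(x_0)$ be the event that, for every $x\in[\ell,x_0]$, the block $X(\lfloor(x-\ell)/2\rfloor,x]$ has a suffix in $\mathcal F$. It depends only on $X(0,x_0]$.

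By Lemma 1 with $V'$ empty, $f_h(X(0,k])\ge a$ implies $\mathcal V(x_0)$. It also implies the mirror event $\mathcal V'(x_0')$, defined with prefixes, which depends on the last $x_0'$ bits. By (3.1),
$$P(f_h(S)\ge a)\le K\,P(\mathcal V(x_0))\,P(\mathcal V'(x_0'))\qquad\text{if } x_0+x_0'\le k.\tag{A.2}$$
Our estimates for $\mathcal V$ use only stationarity, (3.1) and (A.1), so they hold for $\mathcal V'$ as well.

#### A.2.2. Bounding one side

**Claim 9.** *If $i\ge1$ and $x_0=(2^i-1)\ell\le k$, then $P(\mathcal V(x_0))\le(C\lambda/i)^i$.*

*Proof.* Fix an integer $g\ge0$ and a real $\rho\ge1$. On $\mathcal V(x_0)$ we parse from right to left. While $x_{j-1}\ge\ell$, let $W_j\in\mathcal F$ be the word that ends at $x_{j-1}$, and put
$$d_j=|W_j|+g,\qquad x_j=x_{j-1}-d_j.$$
Let $N$ be the number of steps. By the definition of $\mathcal V$,
$$x_j\ge\lfloor(x_{j-1}-\ell)/2\rfloor-g.$$
If $g=0$, induction gives $x_j+\ell\ge2^{i-j}\ell$ for $j\le i$, so $N\ge i$.

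For any $g$, the numbers $u_j=x_j+\ell+2g+1$ satisfy $u_j\ge u_{j-1}/2$, $u_0\ge2^i\ell$ and $0<u_N\le2\ell(1+g)$. By convexity, $(1-v)^{-\log_2\rho}\le1+2\rho v$ for $0\le v\le\frac12$. Apply this with $v=d_j/u_{j-1}$ and multiply over $j$. Since $u_{j-1}\ge d_j+\dots+d_N$, we get
$$\rho^{\,i-1-\log_2(1+g)}\le\prod_{j=1}^N\left(1+\frac{2\rho\,d_j}{d_j+\dots+d_N}\right).\tag{A.3}$$

For any positive $d_1,\dots,d_N$, the average of this product over all orderings is
$$B_N:=\prod_{j=1}^N(1+2\rho/j).$$
Indeed, by induction the last $N-1$ factors average to $B_{N-1}$ whichever number comes first, and the first factor averages to $1+2\rho/N$. Note that $\sum_{N\ge0}B_Nv^N=(1-v)^{-2\rho-1}$ for $0\le v<1$.

By (3.1), a given parse has probability at most $\prod_j\psi_gP(W_j)$. Weight it using (A.3), sum over all sequences of words from $\mathcal F$, and symmetrize. With (A.1) this gives
$$P(\mathcal V(x_0))\le\rho^{-i+1+\log_2(1+g)}\sum_NB_N(\psi_gp)^N,\tag{A.4}$$
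where the sum may be restricted to $N\ge i$ if $g=0$.

If $Kp\le\frac12$, take $g=0$ and $\rho=i$. Then (A.4) is at most $i^{1-i}(2Kp)^i2^{2i+1}\le(C\lambda/i)^i$.

Otherwise $\lambda\ge1/(2K)$, and we may assume $\lambda\le i$. Take $\rho=i/\lambda$, and take $g\le C\lambda$ such that $\psi_g\le1+e^{-\lambda}$. Then $1-\psi_gp\ge e^{-2\lambda}$, so the sum in (A.4) is at most $e^{2\lambda(2\rho+1)}\le e^{6i}$. Since $\rho,g\le Ci$, we also have $\rho^{1+\log_2(1+g)}\le C^i$. $\square$

#### A.2.3. Finalizing

Apply Claim 9 with $i=\lceil m/2\rceil$ on the left and $i'=\lfloor m/2\rfloor$ on the right, omitting the right side if $i'=0$. The two lengths add up to $T_m\ell\le k$, and $i^i\,i'^{\,i'}\ge(m/2)^m$. The theorem follows from (A.2). $\square$

### A.3. Proofs of Theorems 4 and 5

Call an interval $(y,x]\subseteq(0,k]$ *long* if $x-y\ge\ell+\min\{y,k-x\}$. Define
$$\sigma(z):=\ell+\min\{z-1,k-z\},\qquad\sigma_I:=\min_{z\in I}\sigma(z),\qquad\omega(t):=\eta t+\sqrt t.$$

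**Lemma 10.** *Let $0<\eta\le1$ and $Ce^{-c\omega(\ell)}\le\lambda\le m$. Suppose that there are $N$ disjoint intervals $I\subseteq(0,k]$, called windows, such that $|I|\ge\omega(\sigma_I)/100$ and every long interval contains a window. Then $\Phi\ge(c\eta\lambda/m)^N$.*

*Proof.* Let $\epsilon=c_1\lambda/m$ for a small constant $c_1\le1$. Define the non-decreasing function
$$b(t):=\max\Big\{1,\ \min\big\{\lceil\log_{1/\kappa}(t/\epsilon)\rceil,\ \lfloor\omega(t)/1600\rfloor\big\}\Big\},\qquad t\ge1.$$
It satisfies
$$\kappa\epsilon/t\le\kappa^{b(t)}\le\epsilon/t+Ce^{-c\omega(t)}.\tag{A.5}$$
A *marker at $z$* is a run $1^{b(\sigma(z))}$ that starts at $z$. Let $h(s)=1$ exactly when $s$ contains a marker.

*The class has probability at most $p$.* Let $\pi_z$ be the probability that no marker of $X$ starts in $(0,z]$. Let $D_z$ be the event that no marker lies entirely in $(0,z-1]$. Then
$$\pi_{z-1}-\pi_z\le C\kappa^{b(\sigma(z))}P(D_z),\qquad\pi_z\ge P(D_z,\ X_z=-1)\ge q_0P(D_z).$$
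Hence $\pi_{z-1}\le\pi_z(1+C\kappa^{b(\sigma(z))})$. The function $\sigma$ takes each value in $[\ell,\ell+k]$ at most twice. So (A.5) gives
$$\ln(1/\pi_k)\le C\sum_z\kappa^{b(\sigma(z))}\le C\epsilon m+Ce^{-c\omega(\ell)}\le\lambda,$$
for a suitable choice of the constants. Thus $P(h(S)=1)\le1-\pi_k\le p$.

*A set of confident states.* Let $A$ consist of the states in which each window $I$ contains a run of $b_I:=b(8\sigma_I)$ ones. Let $s\in A$ and $\mathsf d(s,s')\le k-\ell$. We show that $h(s')=1$.

Take the factorizations of Lemma 1. Suppose that $|W|\ge\ell+|U|+|V'|$, the other case being its mirror image. Put
$$x=|UW|,\qquad y=\lfloor(x-\ell)/2\rfloor,\qquad x'=\min\{x,\lceil(k+y+\ell)/2\rceil\}.$$
We have $y\ge|U|$, so $(y,x']$ lies within the positions of $W$ in $s$. This interval is long, so it contains a window $I$. Each $z\in(y,x']$ has $\ell+z-1\ge x/2$ and $\ell+k-z\ge k/4$. Therefore $\sigma_I\ge x/4$.

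On the other hand, every position $z'$ of $W$ in $s'$ has
$$\sigma(z')\le\ell+|V'|+|W|\le2x\le8\sigma_I.$$
So the run in $I$ gives a marker in $s'$. This proves that $f_h\ge a$ on $A$.

*The probability of $A$.* Since $\omega(8t)\le8\omega(t)$, we have $b_I\le\max\{1,|I|/2\}$. Let $\mu=|I|\kappa^{b_I}$. By (A.5), $\mu\ge c\eta\epsilon$.

If $|I|\ge2$, let $Z$ count the occurrences in $I$ of the word $(-1)1^{b_I}$. They cannot overlap, so (3.1) gives $\mathbb EZ\ge c\mu$ and $\mathbb EZ^2\le C(\mu+\mu^2)$. Hence $I$ contains the required run with probability at least $c\min\{1,\mu\}\ge c\eta\epsilon$. This also holds if $|I|=1$. The lower bound in (3.1) now gives $P(S\in A)\ge(c\eta\epsilon)^N$. $\square$

#### A.3.1. Windows for Theorem 4

If $k<50$, take all single positions as windows. Otherwise start from $y_0=\lceil k/2\rceil$ and, as long as $y_j\ge0$, define
$$u_j=\ell+y_j,\quad v_j=\lceil\omega(u_j)/100\rceil,\quad I_j=(y_j,y_j+v_j],\quad y_{j+1}=\lceil(y_j+v_j-\ell)/2\rceil-1.$$
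The windows are the $I_j$ and their mirror images. They have the required lengths because $\sigma_{I_j}\le u_j$. Also,
$$u_{j+1}\le\tfrac12\big(u_j+\omega(u_j)/100\big)\le0.51u_j.\tag{A.6}$$

It follows that $u_{j+1}+v_{j+1}\le\lceil0.53u_j\rceil\le u_j$, so the $I_j$ are disjoint. Since $v_0\le0.06k$, we have $I_0\subseteq(k/2,0.57k]$, and the other $I_j$ lie in $(0,0.35k]$. So they are disjoint from the mirror images too.

Let $(y,x]$ be long. By symmetry assume $x\ge2y+\ell$, so that $y\le y_0$. Take the last $j$ with $y_j\ge y$. Then $y\ge y_{j+1}+1$, which gives $x\ge y_j+v_j$. Hence $I_j\subseteq(y,x]$.

By (A.6), $\ln(u_j/u_{j+1})\ge\ln2-(\eta+u_j^{-1/2})/100$ for consecutive windows, and $\sum_ju_j^{-1/2}\le C$. As $\ell\le u_j\le2k$, there are at most $(1+\eta)\log_2(k/\ell)+C$ intervals $I_j$. Thus $N\le(1+\eta)m+C$, and Lemma 10 applies. $\square$

#### A.3.2. Windows for Theorem 5

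Here $\ell=\lfloor(1-\theta)k\rfloor$, which gives the stated value of $m$ and $1/T_{m+1}<1-\theta$. The upper bound is Theorem 3, since $p\le\lambda\le2p$.

Cut the real interval $[0,k]$ into $m+1$ cells. In units of $k/T_{m+1}$, the first $\lfloor(m+1)/2\rfloor$ cells have lengths $1,2,4,\dots$ from the left. The others have lengths $1,2,4,\dots$ from the right. The length of each cell equals $k/T_{m+1}$ plus its distance to the nearer end.

Place a window of length $\lceil\eta k\rceil$ at each of the $m$ cuts. An interval that contains no window lies within a cell enlarged by $\eta k+2$ on each side. Its length therefore exceeds its distance to the nearer end by at most $k/T_{m+1}+3\eta k+6$.

For a small $\eta=\eta(\theta)$ and large $k$ this is less than $\ell$, so the interval is not long. The windows are then also disjoint, and their length exceeds $\omega(2k)/100$. Lemma 10 applies with $N=m$. $\square$

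### A.4. Proof of Theorem 6

In this section constants may also depend on $p$, and $L:=\ln m$ is large. Theorem 4 with $\eta=1/L$ gives $\ln(1/\Phi)\le m(L+\ln L+C)$ whenever $\lambda\ge Ce^{-c\sqrt\ell}$, with the constants of that theorem. This condition defines $\ell_0(p)$.

For the converse, fix $h$ and use the notation of Section A.2.1. Put
$$k_1=\lfloor k/2\rfloor,\qquad\mathcal V=\mathcal V(k_1),\qquad\Lambda=-\ln P(\mathcal V),\qquad t_0=\lceil\ell L^3\rceil.$$
Let $N$ be the largest integer with $2^Nt_0\le k_1$, so that $N=m/2-O(\ln L)$. By (A.2) it suffices to prove
$$\Lambda\ge N(L+\ln L-C\ln\ln L).\tag{A.7}$$
We may assume $\Lambda\le N(L+\ln L)$.

The *scales* are $t=t_0,2t_0,\dots,2^{N-1}t_0$. For a position $x\in(t_0,2^Nt_0]$, the letter $t$ denotes the scale with $x\in(t,2t]$.

We bound from below the information that $\mathcal V$ carries about a block close to $(x/2,x]$. The block must pass a rare test, which accounts for the term $L$. The way in which it passes can be predicted from the bits to its right, which accounts for the term $\ln L$.

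#### A.4.1. Tests

Let $G(x)$ be the length of the word of $\mathcal F$ that ends at position $x$ of $X$, or $\infty$ if there is none. Put $J=\lceil C_1L\rceil$ and $\Delta=\lfloor t/L^2\rfloor$. Define
$$M_t(x):=\{G(x-2j\Delta)\le2t\text{ for all }0\le j<J\},\qquad\epsilon_t:=P(M_t(x)).$$

The events $G(x-2j\Delta)\le\Delta$ depend on blocks separated by gaps of length $\Delta\ge L-1$. Given those to its left, each has probability at most $\psi_\Delta p\le(1+2p)/3$. By Hoeffding's inequality, for large $C_1$, more than $(2+p)J/3$ of them occur with probability at most $1/m$.

Otherwise $M_t(x)$ requires $\Delta<G\le2t$ at $(1-p)J/3$ or more of the $J$ points. Markov's inequality gives
$$\epsilon_t\le1/m+C\,P(\Delta<G(0)\le2t).$$
A given value of $G(0)$ lies in $(\Delta,2t]$ for $O(\ln L)$ scales. Hence
$$\sum_t\epsilon_t\le C\ln L.\tag{A.8}$$

Let $\alpha=\frac12-C_2/L$ and define, for integers $x$ and $y$,
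$$x^-=\lfloor\alpha x\rfloor,\qquad y^+=\lceil y/\alpha\rceil.$$
Then $(y^+)^-=y$, and $x<y^+\le4x$ whenever $x^-<y\le x$. Let
$$\zeta_x(g):=-\ln P\big(M_t(x)\mid X(x-g,x]\big)\ge0.$$
If $\zeta_x$ vanishes at $g$, it vanishes at all larger arguments. For large $C_2$, the event $\mathcal V$ places all $J$ words required by $M_t(x)$ inside $(x^-,x]$. Therefore
$$\zeta_x(x-x^-)=0\quad\text{on }\mathcal V.\tag{A.9}$$

#### A.4.2. Relative entropy

Let $Q=P(\cdot\mid\mathcal V)$ and
$$F(x):=-\ln\frac{P(\mathcal V\mid X(x,k_1])}{P(\mathcal V)}.$$
For $y\le x$, the difference $F(x)-F(y)$ is the log-likelihood ratio of $Q$ to $P$ for the block $X(y,x]$ given $X(x,k_1]$. So $\mathbb E_QF(x)$ is non-decreasing, from $-\Lambda$ at $x=0$ to $0$ at $x=k_1$.

Let $\mathbf Q$ be the law of a pair $(x,X)$ in which $X$ has law $Q$ and, independently, $x\in(t_0,2^Nt_0]$ has probability proportional to $1/x$. Write $\mathbf E$ for its expectation. Each position has probability at most $C/(Nt)$, so (A.8) gives
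$$\mathbf E\epsilon_t\le C(\ln L)/N.\tag{A.10}$$

Let $\mathbf P$ be obtained from $\mathbf Q$ by replacing all bits at positions up to $x$ with an independent sample of the environment. For a function $g=g(x)\le x$, let $\mathrm{KL}_g$ be the relative entropy of $\mathbf Q$ with respect to $\mathbf P$ for the pair $(x,X(x-g,k_1])$. By (3.1),
$$\mathrm{KL}_g\le\mathbf E[F(x)-F(x-g)]+\ln K.$$

The positions $x>t_0$ for which $(x^-,x]$ contains a given point satisfy
$$\sum1/x\le\ln(1/\alpha)+1/t_0=\ln2+O(1/L).$$
The sum of $1/x$ over all positions is at least $N\ln2-1/t_0$. Adding up the increments of $\mathbb E_QF$, and using $\Lambda/N\le2L$, we obtain
$$\mathbf E[F(x)-F(x^-)]\le\Lambda/N+C,\qquad\mathrm{KL}_{x-x^-}\le\Lambda/N+C.\tag{A.11}$$
For $g=\lfloor t/\sqrt L\rfloor$ the corresponding sum of $1/x$ is $O(1/\sqrt L)$, so
$$\mathrm{KL}_{\lfloor t/\sqrt L\rfloor}\le C\sqrt L.\tag{A.12}$$

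We use the following form of the data processing inequality [4]. If $E_1,E_2$ are disjoint events determined by $(x,X(x-g,k_1])$ and $\mathbf Q(E_1\cup E_2)=1$, then
$$\mathrm{KL}_g\ge\sum_{j=1,2}\mathbf Q(E_j)\ln\frac1{\mathbf P(E_j)}-\ln2.\tag{A.13}$$

#### A.4.3. Matching

Let $\Xi=\ln^3L$. Call $(x,X)$ *matched* if $x$ is not in one of the two largest scales and the following hold.

1. $\zeta_x(x-x^-)=0$.
2. $\zeta_x(g)\ge L/2$ for $0\le g\le t/\sqrt L$.
3. For every $\tau\in[t/L,2t]$,
$$\sum_{x^-<y\le\min\{x,\,x^-+\tau\}}\big|F(y^+)-F(x)-\zeta_x(x-y)\big|\le\Xi\tau.$$

This event is determined by $(x,X(x^-,k_1])$. The values of $F$ in condition 3 depend only on bits to the right of $x$, so they are unchanged by the resampling that defines $\mathbf P$.

**Claim 11.** $\mathbf Q(\text{matched})\ge1-C/\ln L$.

*Proof.* The two largest scales have probability $O(1/N)$, and condition 1 holds by (A.9).

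Under $\mathbf P$, given $x$, the process $e^{-\zeta_x(g)}$ is a martingale in $g$ with mean $\epsilon_t$. By Doob's inequality and (A.10), condition 2 fails with $\mathbf P$-probability at most $e^{L/2}\mathbf E\epsilon_t\le e^{-L/3}$. By (A.12) and (A.13), it fails with $\mathbf Q$-probability $O(1/\sqrt L)$.

For condition 3, put $\xi_x=F(x)-F(x^-)-L$. For fixed $x^-\le y\le x$, write $\xi_x=\chi+\chi'$, where
$$\chi=F(y)-F(x^-)-\zeta_x(x-y),\qquad\chi'=F(x)-F(y)+\zeta_x(x-y)-L.$$

Given $X(y,k_1]$, the $Q$-mean of $e^{F(x^-)-F(y)}$ is the conditional $P$-probability of those blocks $X(x^-,y]$ that are possible under $Q$. By (A.9), each of them implies $M_t(x)$. So this mean is at most
$$P(M_t(x)\mid X(y,k_1])\le K^2e^{-\zeta_x(x-y)},$$
by both sides of (3.1). Thus $\mathbb E_Qe^{-\chi}\le K^2$. Similarly, conditioning on $X(x,k_1]$ and summing over the values $W$ of $X(y,x]$,
$$\mathbb E_Qe^{-\chi'}\le m\sum_WK\,P(W)\,P(M_t(x)\mid W)=Km\epsilon_t.$$

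The negative part of a number $u$ is at most $\ln(1+e^{-u})$. By Jensen's inequality, the negative parts of $\chi$ and $\chi'$ therefore have total mean at most
$$r_t:=\ln(1+K^2)+\ln(1+Km\epsilon_t).$$
By (A.10) and Jensen's inequality again, $\mathbf Er_t\le C\ln\ln L$. By (A.11) and our assumption on $\Lambda$, $\mathbf E\xi_x\le\ln L+C$. Consequently
$$\mathbf E|\xi_x|\le C\ln L,\qquad\mathbb E_Q|\chi|\le\mathbb E_Q|\xi_x|+r_t.\tag{A.14}$$

Since $(y^+)^-=y$, the term in condition 3 is
$$F(y^+)-F(x)-\zeta_x(x-y)=\chi+\xi_{y^+}-\xi_x.$$
Fix $j$ with $0\le j\le\log_2(2L)$ and take $\tau=2^{1-j}t$. The sum in condition 3 has at most $\tau$ terms. A given position $y^+$ occurs in it for at most $C\tau$ values of $x$ in each of at most three scales. Each such $x$ has at most four times the probability of $y^+$.

By (A.14), the sum divided by $\tau$, taken as zero on the two largest scales, therefore has mean at most $C\ln L$. It exceeds $\Xi/2$ with probability $O(\ln^{-2}L)$. A union bound over the $O(\ln L)$ values of $j$ finishes the proof, since any $\tau\in[t/L,2t]$ can be rounded up to one of these values at the cost of a factor $2$. $\square$

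**Claim 12.** $\mathbf P(\text{matched})\le C(\ln L)^5/(NL)$.

*Proof.* Fix a scale $t$ and the sample from $Q$, which fixes $F$. Fix also one independent left-infinite sample of the environment, and for each $x\in(t,2t]$ translate it to end at $x$. By stationarity, the function $\zeta_x=\zeta$ is then the same for all these $x$.

Let $\Sigma\subseteq(t,2t]$ be the set of matched positions. By condition 1 it is empty unless the independent sample passes the test $M_t$, which has probability $\epsilon_t$. By (A.8), it is enough to show that
$$|\Sigma|\le Ct(\ln L)^4/L.\tag{A.15}$$

Let $x_0=\min\Sigma$, so that $\zeta(g)=0$ for $g\ge x_0-x_0^-$. Consider $x_1<x_2$ in $\Sigma$ with
$$D:=x_1-x_0\ge t/L,\qquad d:=x_2-x_1\le D/2.$$
The interval $I=(x_2^-,x_0^-+D]$ has at least $D/4-1\ge D/5$ points. For $y\in I$ we have $\zeta(x_1-y)=\zeta(x_2-y)=0$. Moreover, $I$ lies in the range of condition 3 with $\tau=D$, both for $x_1$ and for $x_2$. The triangle inequality gives $|I|\,|F(x_1)-F(x_2)|\le2\Xi D$, so
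$$|F(x_1)-F(x_2)|\le10\Xi.$$

Now use condition 3 with $\tau=2t$ at both points. On the common range, which has at most $2t$ terms,
$$\sum_{x_2^-<y\le x_1}\big(\zeta(x_1-y)-\zeta(x_2-y)\big)\le4\Xi t+20\Xi t.$$
The sum telescopes. Since $x_2^-+1\in I$, its far terms vanish, and it equals $\sum_{0\le g<d}\zeta(g)$. By condition 2 this is at least $\frac L2\min\{d,t/\sqrt L\}$. For large $L$ it follows that $d\le48\Xi t/L$.

Thus, for $D\ge t/L$, the range $[x_0+D,x_0+\frac32D]$ contains at most $C\Xi t/L$ points of $\Sigma$. To see this, take $x_1$ to be the smallest of them. Finally, $\Sigma$ is covered by $[x_0,x_0+t/L]$ and $O(\ln L)$ such ranges. This proves (A.15). $\square$

#### A.4.4. Finalizing

Apply (A.13) with $g=x-x^-$. Let $E_1$ be the event of being matched, and let $E_2$ be the event that condition 1 holds but $E_1$ does not. By (A.9), $\mathbf Q(E_1\cup E_2)=1$. By (A.10), $\mathbf P(E_2)\le C(\ln L)/N$.

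Claims 11 and 12, together with (A.11), give
$$\frac\Lambda N+C\ge\ln N+\left(1-\frac C{\ln L}\right)\ln L-C\ln\ln L.$$
Since $\ln N=L-O(1)$, this is (A.7). $\square$
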